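\documentclass{amsart}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BUC}{\mathrm{BUC}}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On the locality of the face-lift in cooperative controller-stopper problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

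\begin{abstract}
We study the terminal discontinuity, or face-lift, in the cooperative controller-stopper problem of Bayraktar and Li [arXiv:1609.03954], with unbounded controls and jumps of finite activity. The drift and the volatility are time-homogeneous and Lipschitz in the state, uniformly in the control. The payoffs are non-negative, continuous and compactly supported. In every dimension $d\geq 4$ we construct a problem, without jumps and with coefficients depending on the control alone, for which no local condition identifies the face-lifts as smallest majorants of the payoffs. In particular, no differential operator yields them as the smallest super-solutions of its obstacle problems. The dimension is optimal: for $d\leq 3$ the face-lift is always the smallest viscosity super-solution of an obstacle problem with constant coefficients. The same is true in every dimension if the volatility is bounded. No comparison principle is assumed.
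\end{abstract}

\maketitle

\section{Introduction}

In a cooperative controller-stopper problem, one agent steers a process $X$ and chooses a stopping time $\rho\leq T$ in order to maximize $\E[g(X_\rho)]$; see \cite{Krylov, KZ}. If the controls are unbounded, the limit $\hat g$ of the value function as $t\nearrow T$ can exceed $g$. This limit is called the \emph{face-lift} of $g$, and it is the terminal condition that the Hamilton-Jacobi-Bellman equation must be given. In constrained super-replication, $\hat g$ is the smallest majorant of $g$ that obeys a constraint on the gradient or on the Hessian \cite{BCS, ST, CEK}. For general control problems, \cite[Section 4.3.2]{Pham} and \cite{BS} derive a terminal equation
\begin{equation}\label{eq:intro}
\min\{\vp-g,\;G\vp\}=0,
\end{equation}
in which the sign of $G$ records where the Hamiltonian is finite. They identify $\hat g$ under the assumption that \eqref{eq:intro} has a comparison principle.

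Bayraktar and Li \cite[Corollary 6.2]{BL} give a characterization of this kind for controller-stopper problems with controlled jumps. Besides comparison, they assume that the Hamiltonian is lower semi-continuous wherever it is finite. As we check in Appendix \ref{app:B}, that assumption already forces $\hat g=g$, so the size of an actual discontinuity remains to be found. It is natural to try to improve their result by dropping both assumptions, asking for the smallest super-solution of \eqref{eq:intro}, and changing $G$ if necessary.

We determine the dimensions in which this is possible, for time-homogeneous, uniformly Lipschitz dynamics (Assumption \ref{ass}) and non-negative continuous payoffs with compact support. If $d\leq 3$, a suitable differential operator $G$ always exists, and it has constant coefficients (Theorem \ref{thm:low}). If $d\geq4$, there is a problem for which no differential operator, and indeed no local condition, will do (Theorem \ref{thm:high}). The example has no jumps, and its coefficients depend on neither time nor state. What a local condition misses is a round trip to infinity, made in vanishing time. In the example, a fourth coordinate can decrease appreciably only while a three-dimensional Brownian motion travels very far, and the latter can be brought back at a bounded expected cost.

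The closest earlier example that we know is due to Larsen, Soner and \v{Z}itkovi\'c \cite{LSZ}. They found a face-lift in utility maximization that the explosion of the Hamiltonian does not detect. Their face-lift is nevertheless an envelope under local constraints, namely convexity and a bound on the slope. In another direction, \cite{PCP} shows that, in the absence of uniqueness, a sublinear Markov semigroup need not be determined by its local specification. Here every control gives a unique strong solution, and the issue is the limit $t\nearrow T$.

Three classical ideas enter our proofs. Treating the directions of free motion as additional controls is the saturation method of geometric control \cite{Jurdjevic}. The argument in dimension three is a case of Wiener's test; compare \cite{IM}. The barrier in the example exploits the failure of the Liouville property for $-\Delta p\geq|Dp|^q$ in $\R^3$ when $q>3/2$; see \cite{CG} for this circle of results.

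Section \ref{sec:setup} describes the problem and states the two theorems. The example is analyzed in Section \ref{sec:high}, and the positive result is proved in Section \ref{sec:low}. The latter ends with two planar examples. They show that $G$ cannot in general be read off the domain of the Hamiltonian, and that some restriction on the payoff at infinity is needed. Appendix \ref{app:A} contains the standard estimates.

\medskip
\noindent\textbf{Notation.} We write $\BUC$ for the bounded uniformly continuous functions on $\R^d$, and $C_c^+$ for the non-negative continuous functions with compact support. The smooth functions that are bounded together with all their derivatives form $C_b^\infty$. The space of symmetric $d\times d$ matrices is $\mathbb{S}^d$. Vectors, matrices and pairs of these carry the Euclidean norm $|\cdot|$, and $B_r(x)$ is an open ball. LSC means lower semi-continuous. The constant $C$ may change from line to line.

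\section{Setting up the Face-Lifting Problem}\label{sec:setup}

Let $W$ be a $d$-dimensional Brownian motion, and let $\lambda$ be an independent marked point process as in \cite[Assumption 2.1]{BL}. We use only that its total intensity $\hat m(E)$ is finite. Controls are predictable, square integrable processes with values in a non-empty Borel subset $U$ of a Euclidean space. The state equation is
\begin{equation}\label{eq:sde}
dX_s=\mu(X_s,\nu_s)\,ds+\sigma(X_s,\nu_s)\,dW_s+\int_E\beta(s,X_{s-},\nu_s,e)\,\lambda(ds,de).
\end{equation}

\begin{assumption}\label{ass}
The maps $\mu$ and $\sigma$ are continuous, and there is a constant $L$ such that, for all $x,x'\in\R^d$ and $u\in U$,
\begin{gather*}
|\mu(x,u)-\mu(x',u)|+|\sigma(x,u)-\sigma(x',u)|\leq L|x-x'|,\\
|\mu(x,u)|+|\sigma(x,u)|\leq L(1+|x|+|u|).
\end{gather*}
The map $\beta$ is measurable, and it is Lipschitz with linear growth in $(s,x,u)$, uniformly in $e$.
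\end{assumption}

This assumption is in force except in Appendix \ref{app:B}. For $g\in\BUC$, the value function is
$$
\mathbf{u}(t,x):=\sup_{\nu}\sup_{t\leq\rho\leq T}\E[g(X_\rho)],\qquad X_t=x.
$$
Controls and stopping times refer to the augmented filtration of the increments of $W$ and $\lambda$ after $t$.

\subsection{The face-lift operator}
For $0<h\leq1$, let $S_hg(x)$ be the value of the same problem on $[0,h]$, with $\beta=0$ and with the filtration of $W$. From now on $X=X^{x,\nu}$ denotes this continuous process, started from $x$ at time $0$. Its generator is
$$
\Lc^u\vp:=\mu(\cdot,u)\cdot D\vp+\tfrac12\Tr[\sigma\sigma^\top(\cdot,u)D^2\vp].
$$
The following facts are proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:basic}
Let $g\in\BUC$ have the concave modulus of continuity $\omega$.
\begin{enumerate}
\item $|\mathbf{u}(T-h,x)-S_hg(x)|\leq 2\|g\|_\infty\hat m(E)h$ for $h\leq T\wedge1$.
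\item $|S_hg(x+y)-S_h[g(\cdot+y)](x)|\leq\omega(C\sqrt h\,|y|)$. In particular, the functions $S_hg$ have a common modulus of continuity.
\item $S_hS_kg\leq S_{h+k}g$ if $h+k\leq1$.
\item For any control and any stopping times $\tau$ and $\rho\leq h$, we have $\E[g(X_\rho)\,|\,\mathcal{F}_\tau]\leq S_hg(X_\tau)$ on $\{\tau\leq\rho\}$.
\end{enumerate}
\end{lemma}

Since $S_hg$ is monotone in $h$, it converges locally uniformly as $h\searrow0$ to a function $\hat g\in\BUC$, and
$$
\hat g(x)=\lim_{t\nearrow T,\;x'\to x}\mathbf{u}(t,x').
$$
Thus the face-lift exists and does not depend on the jumps. The map $g\mapsto\hat g$ is monotone and sublinear, satisfies $\hat g\geq g$, and commutes with the addition of constants. By Lemma \ref{lem:basic}(2), it also commutes with translations. Put
$$
\Sc:=\{w\in\BUC:\hat w=w\},\qquad \Sc^\infty:=\Sc\cap C_b^\infty.
$$

\begin{lemma}\label{lem:S}
The set $\Sc$ is a convex cone. It contains the constants and every face-lift $\hat g$, and it is stable under translation and mollification. In particular, $\Sc^\infty$ is uniformly dense in $\Sc$.
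\end{lemma}

\begin{proof}
We have $S_h\hat g\leq S_hS_hg\leq S_{2h}g$, so $\hat g\in\Sc$. If $w\in\Sc$ and $\varrho$ is a mollifier, then
$$
S_h(w*\varrho)(x)\leq\int S_h[w(\cdot-y)](x)\,\varrho(y)\,dy\longrightarrow (w*\varrho)(x)
$$
by dominated convergence. The other assertions follow from the properties listed above.
\end{proof}

\subsection{The main results}

\begin{definition}\label{def:local}
A family $\mathcal{G}$ of functions on $\R^d$ is \emph{local} if it contains every function that agrees, near each point, with some member of $\mathcal{G}$. We say that \emph{the face-lift is local} if there is a local family $\mathcal{G}$ such that, for every $g\in C_c^+$, the function $\hat g$ is the smallest member of $\mathcal{G}$ above $g$.
\end{definition}

The viscosity super-solutions of any inequality $G(x,\vp,D\vp,D^2\vp)\geq0$ form a local family. So do the classical or distributional solutions of any system of differential inequalities, of any order.

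\begin{theorem}\label{thm:high}
For every $d\geq4$ there is a problem satisfying Assumption \ref{ass}, with $\beta=0$ and with $\mu,\sigma$ Lipschitz functions of the control alone, whose face-lift is not local. More precisely, there are $g\in C_c^+$ and a bounded Lipschitz function $w\geq g$ such that
\begin{enumerate}
\item near each point, $w$ agrees with the face-lift of some payoff in $C_c^+$;
\item $w<\hat g$ on a half-space.
\end{enumerate}
\end{theorem}

Statement (1) puts $w$ in every local family that contains the face-lifts, and (2) then shows that $\hat g$ is not the smallest member above $g$. In particular, suppose that $G$ is a differential operator such that $\hat g$ is a viscosity solution of \eqref{eq:intro} for all $g\in C_c^+$. Then, for the payoff of the theorem, $\hat g$ is not the smallest super-solution, and comparison fails within $\BUC$.

\begin{theorem}\label{thm:low}
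Let Assumption \ref{ass} hold, and suppose that $d\leq3$ or that $\sigma$ is bounded. There is a continuous, concave, degenerate elliptic $G:\R^d\times\mathbb{S}^d\to\R$, depending only on $(\mu,\sigma,U)$, such that for every $g\in C_c^+$ the face-lift $\hat g$ is the smallest LSC viscosity super-solution of
$$
\min\{\vp-g,\;G(D\vp,D^2\vp)\}=0\quad\text{on }\R^d.
$$
In particular, the face-lift is local.
\end{theorem}

The operator $G$ is defined in \eqref{eq:G}. Together, the theorems say that the face-lift is local for all problems satisfying Assumption \ref{ass} if and only if $d\leq3$.

\section{Analysis of an Example in Dimension Four}\label{sec:high}

Write $x=(y,z)\in\R^3\times\R$, $X=(Y,Z)$ and $W=(W',W'')$. The control set is
$$
U:=\{(\xi,\theta)\in\R^3\times[1,\infty):|\xi|\leq\theta\},
$$
and the dynamics are
\begin{equation}\label{eq:example}
dY=\xi\,ds+\theta^{1/2}\,dW',\qquad
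dZ=\big(|\xi|^{5/2}\theta^{-3/2}+\theta^{1/2}\big)\,ds+\theta^{1/4}\,dW''.
\end{equation}
The coefficients have bounded derivatives on the convex set $U$. Hence both Assumption \ref{ass} and the conditions on the state equation in \cite[Assumption 2.2]{BL} hold. With $\alpha:=\xi/\theta$, so that $|\alpha|\leq1$, we have
\begin{equation}\label{eq:gen}
\Lc^u\vp=\theta\Big(\tfrac12\Delta_y\vp+\alpha\cdot D_y\vp+|\alpha|^{5/2}\vp_z\Big)+\theta^{1/2}\Big(\vp_z+\tfrac12\vp_{zz}\Big).
\end{equation}
One may think of $Z$ as a debt. On the fast clock $\theta$, steering $Y$ adds to the debt. On the slower clock $\theta^{1/2}$, the debt takes part in an unfavorable gamble.

\subsection{The local behavior}
Let $\langle y\rangle:=(1+|y|^2)^{1/2}$, and define
$$
p(y):=1+\tfrac14\langle y\rangle^{-1/2},\qquad P(y,z):=e^{-2z}p(y).
$$

\begin{lemma}\label{lem:barrier}
For every control, $P(X)$ is a super-martingale.
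\end{lemma}

\begin{proof}
The second bracket in \eqref{eq:gen} vanishes on $P$. Differentiating gives $|Dp|\leq\frac18\langle y\rangle^{-3/2}$ and
$$
\tfrac12\Delta p=\tfrac18\Big(-\tfrac32\langle y\rangle^{-5/2}+\tfrac54|y|^2\langle y\rangle^{-9/2}\Big)\leq-\tfrac1{32}\langle y\rangle^{-5/2}\leq-|Dp|^{5/3}.
$$
By Young's inequality and $p\geq1$, we have $\alpha\cdot Dp-2p|\alpha|^{5/2}\leq|Dp|^{5/3}$. Hence $\Lc^uP\leq0$ for all $u$. Therefore $P(X)$ is a positive local super-martingale, and the claim follows from Fatou's lemma.
\end{proof}

The next proposition shows that the gamble places no local restriction on a decreasing function of the debt.

\begin{proposition}\label{prop:local}
Let $k:\R\to(0,\infty)$ be continuous and non-increasing, and let $x_0\in\R^4$. There is $g_0\in C_c^+$ such that $\hat g_0(y,z)=k(z)$ in a neighborhood of $x_0$.
\end{proposition}

\begin{proof}
After a translation and a multiplication by a constant, we may assume that $x_0=0$ and $k(0)=1$.

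\textbf{Step 1 (The payoff).} Let $Q:=\frac56P$. Then $Q(0)=\frac{25}{24}>1$, while $Q(y,z)\leq\frac{15}{16}e^{-2z}$ when $|y|=4$. Choose $\delta\in(0,1)$ such that
\begin{equation}\label{eq:delta}
k(z)\leq Q(y,z)\ \text{ on }B_\delta(0),\qquad \tfrac{15}{16}e^{-2z}\leq k(z)\ \text{ for }|z|\leq\delta.
\end{equation}
Let $g_0:=\chi k$, where $\chi$ is continuous, takes values in $[0,1]$, is supported in $B_\delta(0)$, and equals $1$ on $B_{\delta/2}(0)$. Then $g_0\leq k$ and $g_0\leq Q$ everywhere.

\textbf{Step 2 (The debt barely decreases while $Y$ stays bounded).} Start from $(y,z)\in B_{\delta/2}(0)$ with any control, and let $\tau:=\inf\{s:|Y_s|=4\}$. For $|y|\leq4$ we have $\Lc^ue^{4y_1}=\theta(8+4\alpha_1)e^{4y_1}\geq4e^{-16}\theta$. It\^o's formula therefore gives $\E\int_0^{\tau\wedge h}\theta_s\,ds\leq C$, with an absolute constant $C$. Fix $\eps\in(0,\delta/2)$, and let
$$
A:=\{Z_s\geq z-\eps\text{ for all }s\leq\tau\wedge h\}.
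$$
The drift of $Z$ is positive. By the inequalities of Doob and Cauchy-Schwarz,
$$
\P(A^c)\leq\eps^{-2}\,\E\int_0^{\tau\wedge h}\theta_s^{1/2}\,ds\leq C\eps^{-2}\sqrt h.
$$

\textbf{Step 3 (Conclusion).} Put $Q':=Q\wedge\|g_0\|_\infty$. Then $Q'\geq g_0$, and $Q'(X)$ is a super-martingale by Lemma \ref{lem:barrier}. For $\rho\leq h$, it follows that
$$
\E[g_0(X_\rho)]\leq\E\big[g_0(X_\rho)\one_{\{\rho<\tau\}}+Q'(X_\tau)\one_{\{\tau\leq\rho\}}\big].
$$
On $A$ the integrand is at most $k(z-\eps)$. For $\rho<\tau$ this holds because $k$ is non-increasing, and for $\tau\leq\rho$ it follows from \eqref{eq:delta}. Hence
$$
S_hg_0(y,z)\leq k(z-\eps)+C\|g_0\|_\infty\eps^{-2}\sqrt h.
$$
Letting $h\searrow0$ and then $\eps\searrow0$, we get $\hat g_0\leq k=g_0\leq\hat g_0$ on $B_{\delta/2}(0)$.
\end{proof}

\subsection{The round trip to infinity}
Globally, the gamble determines the rate at which the face-lift decays.

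\begin{proposition}\label{prop:global}
Let $g\in C_c^+$ satisfy $g\geq1$ on $\{|y|\leq64,\ |z|\leq2\}$. Then, for a constant $C$ depending on $g$,
$$
\tfrac23e^{-2z}\leq\hat g(y,z)\leq Ce^{-2z}\qquad\text{for all }y\in\R^3\text{ and }z\geq0.
$$
\end{proposition}

\begin{proof}
The upper bound follows from Lemma \ref{lem:barrier}, since $g$ lies below a multiple of $P$.

\textbf{Step 1 (The way back).} We claim that $\hat g(y,0)\geq\frac23$ for all $y$. Only $|y|>64$ needs an argument. Keep $\theta$ constant, and use the feedback $\alpha=-Y/|Y|^2$ up to the first time $\tau$ at which $|Y|=64$, and $\alpha=0$ afterwards. This feedback is Lipschitz and bounded by $1$ on $\{|y|\geq64\}$, so it defines an admissible control.

The feedback cancels the Bessel drift of $|Y|$. Thus $R_s:=|Y_{s/\theta}|$ is a standard one-dimensional Brownian motion until it hits $64$. In particular, $\theta\tau$ is finite a.s., and its law does not depend on $\theta$. Moreover,
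$$
Z_\tau=J+\theta^{1/2}\tau+\theta^{1/4}W''_\tau,\qquad J:=\int_0^{\theta\tau}R_s^{-5/2}\,ds.
$$
The function $f(r):=\frac13-\frac83r^{-1/2}$ satisfies $0\leq f\leq\frac13$ and $\frac12f''=-r^{-5/2}$ on $[64,\infty)$. By It\^o's formula $\E[J]\leq\frac13$, so $\P(J\leq1)\geq\frac23$.

As $\theta\to\infty$, both $\tau$ and $\theta^{1/2}\tau$ tend to $0$ in probability. So does $\theta^{1/4}W''_\tau$, because this martingale has quadratic variation $\theta^{1/2}\tau$ at time $\tau$. Stopping at $\tau\wedge h$, we obtain $S_hg(y,0)\geq\frac23$ for every $h$, which proves the claim.

\textbf{Step 2 (The way out).} Start from $(y,z)$ with $z\geq0$, and take $\xi=0$ and $\theta$ constant. Then $Z$ is a Brownian motion with unit drift, run at speed $\theta^{1/2}$. The probability that it hits $0$ before time $h$ tends to $e^{-2z}$ as $\theta\to\infty$. By Step 1 and $\hat g\geq0$, we get $S_h\hat g(y,z)\geq\frac23e^{-2z}$. Since $\hat g\in\Sc$, the left-hand side tends to $\hat g(y,z)$ as $h\searrow0$.
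\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Let $d=4$. Take $g$ as in Proposition \ref{prop:global}, with $g\leq1$ and with support in $\{z\leq3\}$. Put
$$
w(y,z):=\min\{1,e^{9-3z}\}.
$$
Then $w\geq g$, and (1) is Proposition \ref{prop:local}. For $z\geq10$ we have $w\leq e^{-1}e^{-2z}<\frac23e^{-2z}\leq\hat g$, which is (2).

For $d>4$, add coordinates $x''\in\R^{d-4}$ that do not move. The face-lift of a product $g(y,z)\chi(x'')$, with $\chi\geq0$ continuous and compactly supported, is $\hat g(y,z)\chi(x'')$. Choose such a $\chi$ that is also Lipschitz and satisfies $\chi(0)=1$. Then $g\chi$ and $w\chi$ satisfy (1), and $w\chi<\hat g\chi$ wherever $z\geq10$ and $\chi>0$. This already shows that the face-lift is not local.

To obtain a full half-space, let the extra coordinates move freely instead: $dX''=\xi''\,ds$, with an additional control $\xi''\in\R^{d-4}$. Using the control $(0,1,\xi'')$ with $|\xi''|\to\infty$, one sees that every element of $\Sc$ is independent of $x''$. Hence, if $0\leq\chi\leq1=\chi(0)$, the face-lift of $g_0(y,z)\chi(x'')$ is $\hat g_0(y,z)$ for every payoff $g_0$ on $\R^4$ of the kind considered. Indeed, it equals $\hat g_0$ at $x''=0$, where $\xi''=0$ is optimal. Both (1) and (2) now follow from the case $d=4$, with the payoff $g\chi$ and the same $w$.
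\end{proof}

\begin{remark}
Let $G_0\vp$ be minus the maximum over $|\alpha|\leq1$ of the first bracket in \eqref{eq:gen}. The Hamiltonian $\sup_u\Lc^u\vp$ is finite where $G_0\vp>0$ and infinite where $G_0\vp<0$. So $G_0$ is the operator prescribed by \cite[Assumption 2.1]{BS}. Every continuous non-increasing function of $z$ is a super-solution for $G_0$. For the payoff above, the smallest super-solution of \eqref{eq:intro} with $G=G_0$ therefore vanishes on $\{z>3\}$, where the true face-lift is positive.
\end{remark}

\section{Analysis of the Face-Lift in Dimensions at Most Three}\label{sec:low}

No restriction on $d$ is needed until Subsection \ref{subsec:three}.

\subsection{The terminal operator}
Define the subspace of \emph{free directions} by
$$
V:=\{v\in\R^d:\ v\cdot Dw\equiv0\text{ for all }w\in\Sc^\infty\}.
$$
By Lemma \ref{lem:S}, every element of $\Sc$ is invariant under translation by $V$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. For $\gamma=(b,a)\in\R^d\times\mathbb{S}^d$, write $L_\gamma\vp:=b\cdot D\vp+\frac12\Tr[aD^2\vp]$, and set
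$$
\Gamma(x,u):=\big(\Pi\mu(x,u),\ \Pi\sigma\sigma^\top(x,u)\Pi\big).
$$
If $\vp$ is $V$-invariant, then $\Lc^u\vp(x)=L_{\Gamma(x,u)}\vp(x)$. By Assumption \ref{ass}, for $v\in V$ and $y\in V^\perp$, the difference $(b,a):=\Gamma(v+y,u)-\Gamma(v,u)$ satisfies
\begin{equation}\label{eq:lip}
|b|\leq L|y|,\qquad |a|\leq C|y|\big(|y|+|\Gamma(v,u)|^{1/2}\big).
\end{equation}

Let $\Ac$ be the smallest closed convex cone that contains $0$ and all limits
\begin{equation}\label{eq:dir}
\gamma=\lim_{j\to\infty}\frac{\Gamma(v_j,u_j)}{|\Gamma(v_j,u_j)|},\qquad (v_j,u_j)\in V\times U,\quad|\Gamma(v_j,u_j)|\to\infty.
\end{equation}
If $(b,a)\in\Ac$, then $a\geq0$, and both $b$ and the range of $a$ lie in $V^\perp$. The operator of Theorem \ref{thm:low} is
\begin{equation}\label{eq:G}
G(p,A):=\min\big\{-b\cdot p-\tfrac12\Tr[aA]:\ (b,a)\in\Ac\cup(V\times\{0\}),\ |(b,a)|=1\big\},
\end{equation}
with $G:=1$ if the set is empty. It is continuous, concave and degenerate elliptic.

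\begin{definition}
A \emph{smooth super-solution} is a function $w\in C_b^\infty$ with $G(Dw,D^2w)\geq0$. Equivalently, $w$ is $V$-invariant and $L_\gamma w\leq0$ for all $\gamma\in\Ac$.
\end{definition}

\begin{lemma}\label{lem:super}
Every $w\in\Sc^\infty$ is a smooth super-solution.
\end{lemma}

\begin{proof}
It suffices to prove $L_\gamma w\leq0$ for $\gamma$ as in \eqref{eq:dir}. Suppose that this fails. After translating $w$, we may assume that $L_\gamma w(0)>0$. Put
$$
\vp(x):=w(x)-\frac{|\Pi x|^4}{1+|\Pi x|^4},
$$
and choose $r>0$ such that $L_\gamma\vp>0$ on $\{|\Pi x|\leq r\}$.

For $0\leq h<1$, let $f_h:=\inf_{h<k\leq1}S_kw\in\BUC$, so that $f_0=w$. Lemma \ref{lem:basic}(3) gives $S_\delta f_h\leq f_{h+\delta}$. Since $f_{h+\delta}\searrow f_h$ as $\delta\searrow0$, we have $f_h\in\Sc$. In particular, $f_h$ is $V$-invariant.

Consider the non-decreasing function $m(h):=\inf_{\R^d}(f_h-\vp)$. We have $f_h\geq w$, and $f_h(0)-\vp(0)\to0$ as $h\searrow0$. Hence, for all small $h>0$, the infimum is attained at some $y_h\in V^\perp$ with $|y_h|\leq r$, and therefore on all of $y_h+V$. Start $X$ from $y_h+v_j$ with the constant control $u_j$. For $0<\delta<h$,
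$$
m(h)+\vp(y_h+v_j)=f_h(y_h+v_j)\geq\E[f_{h-\delta}(X_\delta)]\geq m(h-\delta)+\E[\vp(X_\delta)].
$$
By It\^o's formula and \eqref{eq:lip},
$$
\liminf_{\delta\searrow0}\frac{m(h)-m(h-\delta)}{\delta}\geq\Lc^{u_j}\vp(y_h+v_j)=|\Gamma(v_j,u_j)|\big(L_\gamma\vp(y_h)+o(1)\big).
$$
The right-hand side tends to $+\infty$ with $j$. Thus $m$ has an infinite left derivative at every small $h>0$. This is impossible, because a monotone function is differentiable almost everywhere.
\end{proof}

\subsection{An estimate on bounded regions}
Let $\tau_R:=\inf\{s:|\Pi X_s|\geq R\}$.

\begin{lemma}\label{lem:decomp}
For each $\eps>0$ there is $K$ such that, for all $x$ and $u$, we can write $\Gamma(x,u)=\gamma+(b',a')$ with $\gamma\in\Ac$ and
$$
|b'|\leq\eps|\gamma|+K(1+|\Pi x|),\qquad|a'|\leq\eps|\gamma|+K(1+|\Pi x|^2).
$$
\end{lemma}

\begin{proof}
Let $\eps'\in(0,\frac12)$. By \eqref{eq:dir} and compactness of the unit sphere, there is $K'$ such that
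$$
\operatorname{dist}(\Gamma(v,u),\Ac)\leq\eps'|\Gamma(v,u)|+K'\quad\text{on }V\times U.
$$
Take $v=x-\Pi x$, and let $\gamma$ be the point of $\Ac$ nearest to $\Gamma(v,u)$. Then $|\Gamma(v,u)|\leq2|\gamma|+2K'$. For $\eps'$ small, the claim follows from \eqref{eq:lip} and Young's inequality.
\end{proof}

\begin{lemma}\label{lem:local}
Let $w$ be a smooth super-solution, and let $R,\eta>0$. There is $K$ such that
$$
\E[w(X_\tau)]\leq w(x)+\eta+Kh
$$
for every starting point $x$ with $|\Pi x|<R$, every control, and every stopping time $\tau\leq\tau_R\wedge h$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (A strict super-solution).} Fix a point $y$ and a non-zero $\gamma=(b,a)\in\Ac$. We claim that $L_\gamma\phi(y)<0$ for some $\phi\in\Sc^\infty$. If not, then Lemma \ref{lem:super} and translation invariance give $L_\gamma\phi\equiv0$ for all $\phi\in\Sc^\infty$. Therefore
$$
\phi(x)=\E[\phi(x+bt+a^{1/2}W_t)]\quad\text{for all }t>0.
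$$
If $v$ is in the range of $a$, the total variation distance between the laws of $a^{1/2}W_t$ and $v+a^{1/2}W_t$ tends to $0$ as $t\to\infty$. Hence $\phi(\cdot+v)=\phi$. So the range of $a$ lies in $V\cap V^\perp$, that is, $a=0$. Then $b\cdot D\phi\equiv0$ for all $\phi\in\Sc^\infty$, and $b=0$ in the same way. This contradiction proves the claim.

Now use compactness in $(y,\gamma)$ and add finitely many such functions, each of which is a smooth super-solution. After multiplying by a constant, we obtain $\phi\in\Sc^\infty$ with
$$
L_\gamma\phi\leq-|\gamma|\quad\text{on }\{|\Pi x|\leq R\},\text{ for all }\gamma\in\Ac.
$$

\textbf{Step 2.} Let $\psi:=w+\delta\phi$, where $\delta>0$ and $2\delta\|\phi\|_\infty\leq\eta$. By Lemma \ref{lem:decomp}, on $\{|\Pi x|\leq R\}$ we have
$$
\Lc^u\psi\leq-\delta|\gamma|+C\eps|\gamma|+K_\eps,
$$
where $C$ depends only on $\psi$, and $K_\eps$ does not depend on $(x,u)$. Choose $\eps$ with $C\eps\leq\delta$, and apply It\^o's formula to $\psi(X)$.
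\end{proof}

It remains to control the paths that leave a large region and then come back. The argument depends on whether $\Ac$ contains a driftless diffusion.

\subsection{Cones without a driftless diffusion}

\begin{proposition}\label{prop:drift}
Suppose that $\Ac$ contains no element $(0,a)$ with $a\neq0$. If $g\in C_c^+$ and $w\geq g$ is a smooth super-solution, then $\hat g\leq w$.
\end{proposition}

\begin{proof}
If $V=\R^d$, then $w$ is constant and the claim is clear. So let $V^\perp\neq\{0\}$. By translating $g$ and $w$, it suffices to prove $\hat g(0)\leq w(0)$.

\textbf{Step 1 (A direction of escape).} We show that there are a unit vector $\mathbf{n}\in V^\perp$ and $\kappa\in(0,1]$ such that
\begin{equation}\label{eq:pointed}
\mathbf{n}\cdot b\geq\kappa|\gamma|\quad\text{for all }\gamma=(b,a)\in\Ac.
\end{equation}
By the separation theorem, it is enough to check that $0$ is not in the convex hull of the compact set $\{b:(b,a)\in\Ac,\ |(b,a)|=1\}$. Suppose that $\sum_it_ib_i=0$, with $t_i>0$ and with $(b_i,a_i)\in\Ac$ of norm one. Then $(0,\sum_it_ia_i)\in\Ac$, so every $a_i$ vanishes. Hence $|b_1|=1$ and $(\pm b_1,0)\in\Ac$. Lemma \ref{lem:super} gives $b_1\in V\cap V^\perp$, a contradiction.

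\textbf{Step 2 (Two Lyapunov functions).} Let $N\geq1$. For $y=\Pi x$, put
$$
r:=(N^2+|y|^2)^{1/2},\qquad\ell:=N+\mathbf{n}\cdot y,\qquad q:=\ell/r.
$$
Fix a smooth non-increasing $F$ that equals $1$ on $(-\infty,\kappa/4]$ and $0$ on $[\kappa/2,\infty)$. On $O:=\{x:q\geq\kappa/4\}$, define the non-negative $V$-invariant functions
$$
\psi_1:=1/\ell,\qquad\psi_2:=F(q).
$$
In this step, no constant depends on $N$. On $O$ we have $\kappa r/4\leq\ell\leq2r$ and $Dq=(\mathbf{n}-qy/r)/r$. Consequently,
$$
|Dq|\leq3/r,\qquad|D^2\psi_1|\leq C/r^3,\qquad|D^2\psi_2|\leq C/r^2.
$$
Apply Lemma \ref{lem:decomp} with $\eps=\kappa/6$, and write $(\bar b,\bar a):=\Gamma(x,u)=\gamma+(b',a')$. By \eqref{eq:pointed},
$$
\mathbf{n}\cdot\bar b\geq\tfrac\kappa2|\gamma|-Cr,\qquad|\bar a|\leq2|\gamma|+Cr^2.
$$
Where $F'(q)\neq0$, we have $0<q\leq\kappa/2$, and so
$$
\bar b\cdot Dq\geq\frac{\kappa|\gamma|}{2r}-\frac{3|b'|}{r}\geq-C.
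$$
It follows that, on $O$,
$$
\Lc^u\psi_1\leq-\frac{\kappa|\gamma|}{8r^2}+\frac{C|\gamma|}{r^3}+C,\qquad\Lc^u\psi_2\leq\frac{C|\gamma|}{r^2}+C.
$$
Since $r\geq N$, there are $M,K>0$ such that, for all large $N$ and all $u$,
\begin{equation}\label{eq:lyap}
\Lc^u\psi_1\leq K\quad\text{and}\quad\Lc^u(\psi_2+M\psi_1)\leq K\quad\text{on }O.
\end{equation}

\textbf{Step 3 (There is no round trip).} Start $X$ from $0$ with any control, and let $\rho\leq h$. Choose $R_0$ such that $g$ is supported in $B_{R_0}(0)$. Let $\zeta$ be the first time at which $q(X)=\kappa/4$. We have $\psi_2(0)=0$ and $\psi_1(0)=1/N$, while $\psi_2(X_\zeta)=1$. By \eqref{eq:lyap},
$$
\P(\zeta\leq h)\leq M/N+Kh.
$$
On $\{\tau_R\leq\rho\wedge\zeta\}$ we have $\psi_1(X_{\tau_R})\leq4/(\kappa R)$. Applying \eqref{eq:lyap} from time $\tau_R$ onwards gives
$$
\E\big[\psi_1(X_{\rho\wedge\zeta})\one_{\{\tau_R\leq\rho\wedge\zeta\}}\big]\leq\frac4{\kappa R}+Kh.
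$$
Also, $\psi_1\geq1/(N+R_0)$ on $O\cap B_{R_0}(0)$. Therefore the event $A:=\{\tau_R\leq\rho,\ |X_\rho|<R_0\}$ satisfies
$$
\P(A)\leq\frac MN+Kh+(N+R_0)\Big(\frac4{\kappa R}+Kh\Big).
$$
Since $w\geq g\geq0$, we have $g(X_\rho)\leq w(X_{\rho\wedge\tau_R})+\|g\|_\infty\one_A$. Take expectations, use Lemma \ref{lem:local}, and maximize over $(\nu,\rho)$. Letting $h\searrow0$ and then $\eta\searrow0$, we get
$$
\hat g(0)\leq w(0)+\|g\|_\infty\Big(\frac MN+\frac{4(N+R_0)}{\kappa R}\Big).
$$
Finally, let $R\to\infty$ and then $N\to\infty$.
\end{proof}

\subsection{Cones with a driftless diffusion}\label{subsec:three}

\begin{proposition}\label{prop:diffusion}
Suppose that $d\leq3$ and that $(0,a)\in\Ac$ for some $a\neq0$. If $g\in C_c^+$ and $w\geq g$ is a smooth super-solution, then $\hat g\leq w$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:super}, each element of $\Sc^\infty$ is superharmonic, in suitable linear coordinates, on every translate of the range of $a$. Bounded superharmonic functions on a line or a plane are constant. If $a$ had rank at most two, its range would thus lie in $V\cap V^\perp$. Hence $d=3$, the matrix $a$ is invertible, and $V=\{0\}$. For the potential theory below we use coordinates in which $a$ is the identity. Every element of $\Sc$, and in particular $\hat g$, is then superharmonic on $\R^3$.

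\textbf{Step 1 (Comparison on bounded sets).} Let $D$ be bounded and open. Let $\psi$ be a smooth super-solution with $\psi\geq g$ on $D$ and $\psi\geq\hat g$ on $\partial D$. We claim that $\psi\geq\hat g$ on $D$. Start from $x\in D$, and let $\tau$ be the exit time from $D$. For $\rho\leq h$, Lemma \ref{lem:basic}(4) gives
\begin{align*}
\E[g(X_\rho)]&\leq\E\big[g(X_\rho)\one_{\{\rho<\tau\}}+S_hg(X_\tau)\one_{\{\tau\leq\rho\}}\big]\\
&\leq\E[\psi(X_{\rho\wedge\tau})]+\max_{\partial D}(S_hg-\hat g).
\end{align*}
The last term tends to $0$ with $h$, and the claim follows from Lemma \ref{lem:local}.

\textbf{Step 2 ($\inf\hat g=0$).} Since $V\neq\R^3$, there is a non-constant $\phi\in\Sc^\infty$, which we normalize by $\inf\phi=0$. By the strong minimum principle, $\phi>0$ everywhere. Hence $g\leq M\phi$ for some $M>0$, and so $0\leq\hat g\leq M\phi$.

\textbf{Step 3 ($\hat g$ vanishes at infinity).} Suppose instead that $\hat g(x_j)>2\eta>0$ along a sequence with $|x_j|\to\infty$. Let $D_j$ be the connected component of $\{\hat g>2\eta\}$ that contains $x_j$. By Step 1 with $\psi\equiv2\eta$, each $D_j$ is unbounded or meets the support of $g$. So either some $D_j$ is unbounded, or every $D_j$ joins that support to $x_j$. In both cases, $\{\hat g>2\eta\}$ meets every sufficiently large sphere about the origin.

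By uniform continuity, there are then $\delta\in(0,\frac13]$, an integer $n_0\geq2$, and points $y_n$ with $|y_n|=n$ for $n\geq n_0$, such that $\hat g\geq\eta$ on the closure of each $B_\delta(y_n)$. Define
$$
p_N(x):=\sum_{n=n_0}^N\frac1{(\log n)\max\{\delta,|x-y_n|\}},\qquad\Sigma_N:=\sum_{n=n_0}^N\frac1{n\log n}.
$$
If $|x-y_k|\leq\delta$, then $\max\{\delta,|x-y_n|\}\geq\delta(1+|n-k|)$. For such $x$, the terms with $n\leq k/2$ add up to at most $C$. Those with $k/2<n\leq2k$ add up to at most $C\log(2k)/\log k$, and the remaining ones to at most $C\Sigma_N$. Thus $p_N\leq C(1+\Sigma_N)$ on the closed balls with $n_0\leq k\leq N$, where $C$ does not depend on $N$.

Outside these balls $p_N$ is harmonic, and it tends to $0$ at infinity. Since $\hat g$ is non-negative and superharmonic, the minimum principle gives
$$
\hat g\geq\frac{\eta\,p_N}{C(1+\Sigma_N)}\quad\text{on }\R^3.
$$
Now $\Sigma_N\to\infty$, and $p_N(x)/\Sigma_N\to1$ for each fixed $x$. Hence $\hat g\geq\eta/C$ everywhere, which contradicts Step 2.

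\textbf{Step 4 (Conclusion).} Let $\eps>0$. Since $w\geq0$, Step 3 gives $w+\eps\geq\hat g$ on all large spheres. By Step 1, $w+\eps\geq\hat g$ everywhere.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

\begin{proof}
By Lemmas \ref{lem:S} and \ref{lem:super}, $\hat g$ is a uniform limit of smooth super-solutions. It is therefore a viscosity super-solution of $G\geq0$, and it dominates $g$.

Conversely, let $w\geq g$ be an LSC viscosity super-solution of $G\geq0$, and let $\eps>0$. Constants are super-solutions, so we may replace $w$ by $w\wedge\|g\|_\infty$ and assume that it is bounded. Consider the inf-convolution
$$
w_\delta(x):=\inf_y\{w(y)+|x-y|^2/\delta\}.
$$
It is bounded, Lipschitz and semi-concave, and $g-\eps\leq w_\delta\leq w$ for small $\delta$. It is also a super-solution, because $G$ has constant coefficients; see \cite{CIL} for these standard facts. By Alexandrov's theorem, $L_\gamma w_\delta\leq0$ almost everywhere for each $\gamma\in\Ac\cup(V\times\{0\})$. The singular part of $D^2w_\delta$ is non-positive, so these inequalities also hold in the sense of distributions.

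Mollifying $w_\delta$ and adding $2\eps$, we obtain a smooth super-solution $w'$ with $g\leq w'\leq w+3\eps$. If $d\leq3$, one of Propositions \ref{prop:drift} and \ref{prop:diffusion} applies to $w'$. If $\sigma$ is bounded, then $a=0$ for all $(b,a)\in\Ac$, and Proposition \ref{prop:drift} applies. In either case $\hat g\leq w+3\eps$, and $\eps$ was arbitrary.
\end{proof}

\begin{remark}
Already for $d=2$, the operator \eqref{eq:G} can differ from the one given by the domain of the Hamiltonian. Take $U=[1,\infty)$, $dX^1=\sqrt\nu\,dW^1$ and $dX^2=\sqrt\nu\,ds$. The Hamiltonian is finite if $A_{11}<0$ and infinite if $A_{11}>0$. The smallest majorant of $g\in C_c^+$ that is concave in $x_1$ is $\sup_{y_1}g(y_1,x_2)$. However,
$$
\hat g(x)=\sup\{g(y):y_2\geq x_2\}.
$$
The inequality $\leq$ holds because $X^2$ increases. For the converse, first bring $X^2$ to $y_2$ with a large control. Then switch to a constant control $u$ and let $u\to\infty$. The first coordinate hits $y_1$ after a time of order $1/u$, during which the second moves by an amount of order $u^{-1/2}$.
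\end{remark}

\begin{remark}
Theorem \ref{thm:low} does not extend to all payoffs in $\BUC$, even for $d=2$. Take $U=\{(c,c^2):c\in\R\}$, $\mu(x,u)=u$ and $\sigma=0$. Then $|X^1_s-x_1|^2\leq h(X^2_s-x_2)$ for $s\leq h$. Hence $\hat g(x)\leq\sup_{y_2\geq x_2}g(x_1,y_2)$ for $g\in C_c^+$. Let $w\in\BUC$ be a positive, non-constant function of $x_1$ alone. Taking $g=\chi w$ with a cut-off $\chi$, we see that $w$ agrees with a face-lift near each point. But constant controls reach every value of $X^1$ at time $h$, so $\hat w\equiv\sup w\neq w$.
\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:A}

(1) For a given control, the solutions of \eqref{eq:sde} with and without the jump term agree on $[T-h,T]$ unless $\lambda$ has an atom there. That event has probability at most $\hat m(E)h$. In the problem without the jump term, we may condition on $\lambda$, which is independent of $W$. This shows that observing $\lambda$ does not change the value, which is therefore $S_hg(x)$.

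(2) The Lipschitz condition, Doob's inequality and Gr\"onwall's lemma give, uniformly in the control,
\begin{equation}\label{eq:flow}
\E\sup_{s\leq h}|X_s^{x+y,\nu}-X_s^{x,\nu}-y|^2\leq Ch|y|^2,\qquad h\leq1.
\end{equation}
The estimate follows from Jensen's inequality. The common modulus comes from the further bound $|S_h[g(\cdot+y)]-S_hg|\leq\omega(|y|)$.

(3) Fix a control $\nu$, a stopping time $\rho\leq h$ and $\eps>0$. Take a ball that contains $X_\rho$ with probability at least $1-\eps$. By \eqref{eq:flow}, the functions $x'\mapsto\E[g(X^{x',\nu'}_{\rho'})]$ with $\rho'\leq k$ have a common modulus of continuity. So the ball can be split into finitely many Borel sets $A_i$, on each of which a single pair $(\nu_i,\rho_i)$ is $\eps$-optimal for $S_kg$.

Follow $\nu$ up to $\rho$. On $\{X_\rho\in A_i\}$, continue with $(\nu_i,\rho_i)$ applied to the Brownian motion $W_{\rho+\cdot}-W_\rho$. If $X_\rho$ is outside the ball, stop at $\rho$. After stopping, use a fixed element of $U$. This strategy is admissible for the horizon $h+k$, and its expected payoff is at least $\E[S_kg(X_\rho)]-\eps-2\eps\|g\|_\infty$.

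(4) Work on the Wiener space, and condition on the path up to $\tau\wedge h$. For almost every such path, the shifted control and the shifted stopping time $(\rho-\tau)^+\leq h$ are admissible for the Brownian motion after that time. This is the pseudo-Markov property; see \cite{CTT}. On $\{\tau\leq\rho\}$, the conditional expected payoff is thus one of the competitors in the definition of $S_hg(X_\tau)$. \qed

\section{The Semi-Continuity Assumption on the Hamiltonian}\label{app:B}

Here we use the setting of \cite[Section 6]{BL}, so the coefficients may depend on time and $g$ is bounded and continuous. The Hamiltonian is
$$
\mathbf{F}(t,x,p,A,\vp)=\inf_{u\in U}\big\{-I[\vp](t,x,u)-\mu(t,x,u)\cdot p-\tfrac12\Tr[\sigma\sigma^\top(t,x,u)A]\big\},
$$
where the jump term $I[\vp]$ is linear in $\vp$. Its LSC envelope is $\mathbf{F}_*$. The hypothesis below is among those of \cite[Corollaries 6.1 and 6.2]{BL}. It is not assumed in \cite[Theorem 6.1]{BL}.

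\begin{proposition}
If $\mathbf{F}=\mathbf{F}_*$ on $\{\mathbf{F}>-\infty\}$, then $\mathbf{u}(t,x')\to g(x)$ as $(t,x')\to(T,x)$, for every $x\in\R^d$.
\end{proposition}

\begin{proof}
We have $\mathbf{F}(T,x,0,0,0)=0$. By hypothesis, there is $\eps>0$ such that $\mathbf{F}(t,x',p,A,0)\geq-1$ whenever $T-t$, $|x'-x|$, $|p|$ and $|A|$ are at most $\eps$. First let $p$ vary with $A=0$, and then take $p=0$ and $A=\eps d^{-1/2}\mathrm{Id}$. This gives $|\mu|\leq1/\eps$ and $|\sigma|^2\leq2\sqrt d/\eps$ near $(T,x)$, for all $u\in U$.

A jump occurs in $[t,T]$ with probability at most $\hat m(E)(T-t)$. Hence, for each $\delta\in(0,\eps)$, the probability that the state leaves $B_\delta(x)$ before $T$ tends to $0$ as $(t,x')\to(T,x)$, uniformly in the control. The claim follows because $g$ is bounded and continuous.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{BL} E. Bayraktar and J. Li, \emph{On the controller-stopper problems with controlled jumps}, arXiv:1609.03954.

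\bibitem{BS} E. Bayraktar and M. S\^{\i}rbu, \emph{Stochastic Perron's method for Hamilton-Jacobi-Bellman equations}, SIAM J. Control Optim. \textbf{51} (2013), 4274--4294; arXiv:1212.2170.

\bibitem{BCS} M. Broadie, J. Cvitani\'c, and H. M. Soner, \emph{Optimal replication of contingent claims under portfolio constraints}, Rev. Financ. Stud. \textbf{11} (1998), 59--79.

\bibitem{CEK} J.-F. Chassagneux, R. Elie, and I. Kharroubi, \emph{When terminal facelift enforces Delta constraints}, Finance Stoch. \textbf{19} (2015), 329--362; arXiv:1307.6020.

\bibitem{CG} M. Cirant and A. Goffi, \emph{On the Liouville property for fully nonlinear equations with superlinear first-order terms}, Contemp. Math. \textbf{781} (2023), 7--39.

\bibitem{CTT} J. Claisse, D. Talay, and X. Tan, \emph{A pseudo-Markov property for controlled diffusion processes}, SIAM J. Control Optim. \textbf{54} (2016), 1017--1029.

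\bibitem{CIL} M. G. Crandall, H. Ishii, and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. \textbf{27} (1992), 1--67.

\bibitem{IM} K. It\^o and H. P. McKean, Jr., \emph{Potentials and the random walk}, Illinois J. Math. \textbf{4} (1960), 119--132.

\bibitem{Jurdjevic} V. Jurdjevic, \emph{Geometric control theory}, Cambridge University Press, 1997.

\bibitem{KZ} I. Karatzas and I.-M. Zamfirescu, \emph{Martingale approach to stochastic control with discretionary stopping}, Appl. Math. Optim. \textbf{53} (2006), 163--184.

\bibitem{Krylov} N. V. Krylov, \emph{Controlled diffusion processes}, Springer, 1980.

\bibitem{LSZ} K. Larsen, H. M. Soner, and G. \v{Z}itkovi\'c, \emph{Facelifting in utility maximization}, Finance Stoch. \textbf{20} (2016), 99--121; arXiv:1404.2227.

\bibitem{PCP} J. Park, D. Criens, and H. Park, \emph{Sublinear Markov semigroups beyond uniqueness}, arXiv:2609.37881.

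\bibitem{Pham} H. Pham, \emph{Continuous-time stochastic control and optimization with financial applications}, Springer, 2009.

\bibitem{ST} H. M. Soner and N. Touzi, \emph{Superreplication under gamma constraints}, SIAM J. Control Optim. \textbf{39} (2000), 73--96.

\end{thebibliography}}

\end{document}
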